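\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\T}{^{\top}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Iteration complexity of policy iteration for continuous-time stochastic $H_\infty$ control and the cost of multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the outer iterations of the standard two-loop policy iteration for continuous-time $H_\infty$ control, with positive definite weights, an exact inner loop and zero initial disturbance gain. Consider all plants with $n$ states whose optimal attenuation level is below $t\gamma$, where $\gamma$ is the design level and $t<1$, and put $\Lambda=(1+t)/(1-t)$. First, with state- and control-dependent noise, relative accuracy $\delta$ is always reached within $\lceil\Lambda^{2n-1}\log(1/\delta)\rceil$ iterations. No condition number enters. Then, for noise-free plants and fixed $t$ and $\delta<t^2$, we show that the worst-case number of iterations is $\Lambda^n$ up to a factor $O(n)$. Finally, we prove that noise strictly raises this exponential rate: for a sufficiently small fixed $\delta$, some plants with a rank-one diffusion matrix need at least a constant times $\Lambda^{4n/3}$ iterations. The exact rate with noise remains open.
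\end{abstract}

\begin{keyword}
Policy iteration \sep stochastic $H_\infty$ control \sep linear-quadratic game \sep iteration complexity \sep multiplicative noise.
\end{keyword}
\end{frontmatter}

\section{Introduction}

State-feedback $H_\infty$ control is a zero-sum game between a controller and a disturbance \citep{BB}. For linear plants its value solves a game algebraic Riccati equation (GARE) whose quadratic term is indefinite. In 2008, Lanzon, Feng, Anderson and Rotkowitz \citep{LFAR} reduced the GARE to a sequence of linear-quadratic (LQ) problems, and proved global convergence and a local quadratic rate. Their recursion is a policy iteration (PI) with two loops. The inner loop computes the best response to a disturbance gain, and the outer loop improves that gain. It was extended to state-dependent noise in \citep{FA}, to control-dependent noise in \citep{DI}, and to noise depending on both players in \citep{Wang1}.

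This nested scheme underlies several reinforcement learning methods for games with unknown dynamics. Vrabie and Lewis \citep{VL} gave a data-driven version for deterministic plants. Sun and Jia \citep{SJ} gave a model-free version for stochastic plants, and Wang \citep{Wang2} treated a wider class of stochastic games. With exact expectations and sufficiently rich data, the algorithm of \citep{SJ} produces the model-based iterates, so it needs the same number of steps.

Little is known about that number. Sun and Jia prove linear convergence and small-disturbance input-to-state stability of the outer loop, with constants obtained by continuity arguments for each plant. Plant-dependent rates are also available for nested gradient methods \citep{ZYB} and for the scheme in which the players exchange loops \citep{CBJ}. For finite games the corresponding question is classical. Strategy iteration can take exponentially many steps \citep{Fr}, but it is strongly polynomial when the discount factor is fixed \citep{HMZ}. In $H_\infty$ control the natural counterpart of the discount factor is the ratio of the optimal attenuation level $\gamma_*$ to the design level $\gamma$. One may ask whether fixing this ratio bounds the number of steps, how large the bound is, and whether noise changes it.

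This article addresses these three questions for the algorithm of \citep{LFAR,DI,SJ}, with positive definite weights and an exact inner loop. Let $\gamma_*<t\gamma$ with $t<1$, and let $\Lambda=(1+t)/(1-t)$. The contributions are the following.
\begin{itemize}
\item For every plant with $n$ states and state- and control-dependent noise, each outer step reduces the error, in the semidefinite order, by the factor $\tanh^2((2n-1)\operatorname{artanh}t)$ (Theorem \ref{thm:A}). In contrast to the rate in \citep{SJ}, this factor is explicit and does not depend on the coefficients.
\item Without noise, the worst-case number of steps to a fixed relative accuracy $\delta<t^2$ lies between constant multiples of $\Lambda^n$ and $n\Lambda^n$ (Theorems \ref{thm:B} and \ref{thm:C}). Thus PI is exponential in the dimension at every fixed margin, and its exponential rate is exactly $\Lambda$.
\item With noise, for a small fixed $\delta$, the worst case is at least a constant times $\Lambda^{4n/3}$ (Theorem \ref{thm:D}). Hence, at equal dimension and margin, multiplicative noise makes PI exponentially slower in the worst case. For the rate with noise we obtain only the range from $\Lambda^{4/3}$ to $\Lambda^2$.
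\end{itemize}
The lower bounds use a scalar control, a scalar disturbance and widely separated time scales. We make no claim about the bit size of these examples.

Section 2 states the problem and the algorithm. Section 3 proves the general upper bound, and Section 4 the sharper noise-free bound. Section 5 constructs the two worst-case examples.

Notations: Symmetric matrices are compared in the semidefinite order, and $V(x)=x\T Vx$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $r_+=\max\{r,0\}$ and $\ii=\sqrt{-1}$. Throughout, $t\in(0,1)$, $\theta=\operatorname{artanh}t$ and $\Lambda=e^{2\theta}$.

\section{Problem formulation and preliminaries}

Let $W$ be a scalar Brownian motion. The plant and the cost are
\[
dX=(AX+B_1u+B_2v)\,ds+(CX+Du)\,dW,\qquad
\mathbb E\int_0^\infty\big(X\T QX+u\T Ru-\gamma^2|v|^2\big)\,ds,
\]
with $X\in\mathbb R^n$. We rescale $v$ so that its weight is $1$. Its input matrix is then $B=B_2/\gamma$, and we put $S=BB\T$. For $P\ge0$ let
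\begin{gather*}
R_P=R+D\T PD,\qquad K_P=-R_P^{-1}(B_1\T P+D\T PC),\\
F(P)=A\T P+PA+C\T PC+Q+PSP-K_P\T R_PK_P .
\end{gather*}
The GARE is $F(P)=0$. Define also
\begin{gather*}
F_P(X)=F(X)-(X-P)S(X-P),\\
\cL_{K,P}(V)=(A+B_1K+SP)\T V+V(A+B_1K+SP)+(C+DK)\T V(C+DK).
\end{gather*}
We call $\cL_{K,P}$ stable if its spectrum lies in the open left half-plane. This means that $(u,v)=(KX,B\T PX)$ is mean-square stabilizing.

\begin{assumption}\label{ass}
$Q>0$, $R>0$, and there are $K$ and $G>0$ such that
\begin{equation}\label{eq:G}
\cL_{K,0}(G)+Q+K\T RK+t^{-2}GSG<0 .
\end{equation}
\end{assumption}

By the stochastic bounded real lemma \citep{HP}, \eqref{eq:G} is solvable exactly when $\gamma_*<t\gamma$. It implies the initialization condition of \citep[Algorithm 1]{SJ}. When its inner loop is run to convergence, that algorithm takes the following form.

\begin{algorithm}[h]
\caption{Two-loop PI}\label{alg}
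\begin{algorithmic}[1]
\State Set $P_0=0$.
\For{$k=0,1,2,\dots$}
\State (Policy improvement) Fix the disturbance policy $v=B\T P_kX$.
\State (Inner loop) Let $P_{k+1}$ be the solution $X\ge0$ of $F_{P_k}(X)=0$ for which $\cL_{K_X,P_k}$ is stable.
\EndFor
\end{algorithmic}
\end{algorithm}

Completing the square gives, for $X\ge0$ and every $K$,
\[
\cL_{K,P}(X)+Q+K\T RK-PSP=F_P(X)+(K-K_X)\T R_X(K-K_X).
\]
Thus $F_P$ is a minimum of affine maps, and so it is concave. Subtracting two such identities gives
\begin{equation}\label{eq:diff}
\cL_{K_X,P}(X-Y)=F_P(X)-F_P(Y)-(K_X-K_Y)\T R_Y(K_X-K_Y),\qquad X,Y\ge0 .
\end{equation}

Each $P\ge0$ with $F(P)\ge0$ defines a \emph{residual game}. Its disturbance is $w=v-B\T Px$, and its output is $y=(F(P)^{1/2}x,\,R_P^{1/2}(u-K_Px))$. Write $|z|^2=x\T Qx+u\T Ru$, and denote the generator by
\[
\cD V(x,u,w)=2x\T V(Ax+B_1u+Bv)+V(Cx+Du).
\]
Completing squares again, we have for $V\ge0$
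\begin{gather}
\cD P+|z|^2-|v|^2=|y|^2-|w|^2,\label{eq:loss}\\
\min_u\big(\cD V+|y|^2\big)=x\T F_P(P+V)x+2w\T B\T Vx.\label{eq:minu}
\end{gather}
We say that $V\ge0$ \emph{certifies level $\varrho>0$} if for every $(x,w)$ some $u$ gives $\cD V+|y|^2\le\varrho|w|^2$. Taking $w=B\T Vx/\varrho$ in \eqref{eq:minu}, we see that such a $V$ satisfies
\begin{equation}\label{eq:cert}
F(P+V)+(\varrho^{-1}-1)VSV\le0 .
\end{equation}

The next proposition is essentially contained in \citep{LFAR,DI}, where the limit is also identified as the stabilizing solution. We include a proof of the form that we use.

\begin{proposition}\label{prop:basic}
Under Assumption \ref{ass}:
\begin{enumerate}[(i)]
\item The iterates exist and are unique, $F(P_k)\ge0$, and $0<P_1\le P_2\le\cdots$ converge to a solution $P^*$ of the GARE.
\item If $X\ge0$ and $F(X)\le0$, then $X\ge P^*$.
\item If $X\ge0$ and $F_{P_k}(X)\ge0$, then $X\le P_{k+1}$.
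\end{enumerate}
\end{proposition}

\begin{proof}
We use three standard facts \citep{Damm}. If $\cL$ is stable, then $\cL(V)\le0$ implies $V\ge0$. If $\cL$ is not stable, its adjoint has an eigenvector $\Sigma\ge0$ with a nonnegative eigenvalue. Finally, the Riccati equation of a mean-square stabilizable LQ problem with a semidefinite state weight and a definite control weight has a semidefinite solution.

Note that $F(P_0)=Q$ and $F(P_k)=(P_k-P_{k-1})S(P_k-P_{k-1})$ for $k\ge1$. Let $X$ be as in (ii), for instance $X=G$, and assume inductively that $P_k\le X$. By \eqref{eq:diff}, $\cL_{K_X,P_k}(X-P_k)\le-F(P_k)$. If this operator were not stable, pairing with $\Sigma$ would give $F(P_k)\Sigma=0$. For $k=0$ this is impossible. For $k\ge1$ it gives $S(P_k-P_{k-1})\Sigma=0$, which contradicts the stability of $\cL_{K_X,P_{k-1}}$ from the previous step.

The residual LQ problem with $w=0$ is therefore stabilizable. By \eqref{eq:minu}, there is $P_{k+1}\ge P_k$ with $F_{P_k}(P_{k+1})=0$. Apply \eqref{eq:diff} to $P_{k+1}-P_k$. If $\cL_{K_{P_{k+1}},P_k}$ were not stable, we would get $F(P_k)\Sigma=0$ and $(K_{P_{k+1}}-K_{P_k})\Sigma=0$, and the same contradiction. Now \eqref{eq:diff} gives $\cL_{K_X,P_k}(X-P_{k+1})\le0$, so $P_{k+1}\le X$. It also gives (iii), and hence uniqueness. We have $P_1>0$ because $Q>0$. Monotone convergence yields (i) and (ii).
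\end{proof}

\begin{definition}
For $\delta\in(0,1)$, let $N(n,t,\delta)$ be the least $k$ such that $P_k\ge(1-\delta)P^*$ for every plant with $n$ states that satisfies Assumption \ref{ass}. Let $N_0(n,t,\delta)$ be the same number for plants with $C=0$ and $D=0$. The input dimensions are arbitrary.
\end{definition}

\section{Convergence rate of PI with multiplicative noise}

A residual game can have a much smaller attenuation margin than the original game. We bound this loss by running several copies of the plant with the same Brownian motion.

\begin{lemma}\label{lem:copies}
Let $V_j\ge0$, and let $c_{ji}$, $c_i$ be real numbers, with the $c_i$ not all zero. Define the quadratic form
\[
V(x)=\min\Big\{\sum_jV_j\Big(\sum_ic_{ji}x_i\Big):\ \sum_ic_ix_i=x\Big\}.
\]
If $(x_i)$ is a minimizer and $\zeta_i=(x_i,u_i,w_i)$ with arbitrary $u_i,w_i$, then
$\cD V(\sum_ic_i\zeta_i)\le\sum_j\cD V_j(\sum_ic_{ji}\zeta_i)$.
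\end{lemma}

\begin{proof}
The quadratic form $\sum_jV_j(\sum_ic_{ji}x_i)-V(\sum_ic_ix_i)$ is nonnegative and vanishes at the minimizer. Apply the joint generator of the copies at that point. The first-order term is zero and the It\^o term is nonnegative.
\end{proof}

Put $\varrho_n=\tanh^2((2n-1)\theta)$. The next proof applies one storage function to the difference of two copies and another to their sum. This device comes from the error analysis of balanced truncation; see \citep{BDR} for stochastic systems and \citep{Green} for a related multiplicative bound.

\begin{lemma}\label{lem:margin}
Let $0\le P\le P^*$ and $F(P)\ge0$, and fix $u=Kx$ with $K$ from \eqref{eq:G}. With this control, in the residual game at $P$, the matrix $t^{-2}G-P$ certifies level $1$, and some $V\ge0$ certifies level $\varrho_n$.
\end{lemma}

\begin{proof}
Set $V_1=G-P$ and $V_2=t^{-2}G-P$. Proposition \ref{prop:basic} gives $V_1\ge0$. By \eqref{eq:diff}, $\cL_{K_G,P}(V_1)<0$, which excludes a kernel, so $V_1>0$. Inequality \eqref{eq:G} gives
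\begin{equation}\label{eq:DG}
\cD G+|z|^2\le2v\T B\T Gx-t^{-2}|B\T Gx|^2\le t^2|v|^2 .
\end{equation}
Together with \eqref{eq:loss}, this yields
\begin{equation}\label{eq:V12}
\cD V_j\le|w|^2-|y|^2,\qquad j=1,2 .
\end{equation}

Choose coordinates in which $G=I$ and $P=\diag(p_1,\dots,p_n)$, with $0\le p_i<1$. If $x$ lies on the first coordinate axis and $q=B\T x$, then $v=p_1q+w$. In that case \eqref{eq:loss} and \eqref{eq:DG} give the stronger bound
\begin{equation}\label{eq:axis}
\cD V_1+|y|^2\le2(1-p_1)w\T q+(2p_1-p_1^2-t^{-2})|q|^2\le2(1-p_1)w\T q-t^{-2}(1-p_1)^2|q|^2\le t^2|w|^2 .
\end{equation}

Define $\theta_i\in(0,\theta]$ by $\tanh^2\theta_i=(1-p_i)/(t^{-2}-p_i)$. Let $\hat V(x)$ be the minimum of
\[
t^{-1}V_1(x_1)+\frac12\sum_{i=2}^n\big[\coth\theta_i\,V_1(x_i-x_{i-1})+\tanh\theta_i\,V_2(x_i+x_{i-1})\big]
\]
over $x_1,\dots,x_n\in\mathbb R^n$ with $x_n=x$. This positive definite problem splits by coordinates. In coordinate $i\ge2$, the cross term between $x_{i-1}$ and $x_i$ vanishes by the choice of $\theta_i$. Hence, at the minimizer, the $i$-th coordinates of $x_1,\dots,x_{i-1}$ are zero. In particular, $x_1$ lies on the first axis.

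Let $y_i$ be the output at $x_i$, so that $y_n=y$. For any $w_1,\dots,w_n$ with $w_n=w$, Lemma \ref{lem:copies}, \eqref{eq:V12} and \eqref{eq:axis} give
\[
\cD\hat V\le\Big[\tanh\theta\,|w_1|^2+\sum_{i=2}^nM_i(w_{i-1},w_i)\Big]-\Big[\coth\theta\,|y_1|^2+\sum_{i=2}^nM_i(y_{i-1},y_i)\Big],
\]
where $M_i(a,b)=\coth(2\theta_i)(|a|^2+|b|^2)-2a\T b/\sinh(2\theta_i)$. For $r>0$,
\[
\min_a\big(r|a|^2+M_i(a,b)\big)=\frac{r+\tanh2\theta_i}{1+r\tanh2\theta_i}\,|b|^2 .
\]
This is the addition formula for both $\tanh$ and $\coth$. Put $\ell=\theta+2\sum_{i\ge2}\theta_i\le(2n-1)\theta$. The best choice of $w_1,\dots,w_{n-1}$ makes the first bracket equal to $\tanh\ell\,|w|^2$, and the second bracket is at least $\coth\ell\,|y|^2$. Take $V=\tanh\ell\,\hat V$.
\end{proof}

\begin{theorem}\label{thm:A}
Under Assumption \ref{ass}, $P^*-P_1\le t^2P^*$, and
\[
0\le P^*-P_{k+1}\le\varrho_n\,(P^*-P_k),\qquad k\ge0 .
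\]
In particular, $N(n,t,\delta)\le\lceil\Lambda^{2n-1}\log(1/\delta)\rceil$.
\end{theorem}

\begin{proof}
Suppose that $V$ certifies a level $\varrho<1$ in the residual game at $P_k$. Put $\Delta=P_{k+1}-P_k$ and
\[
Z(x)=\min\{(1-\varrho)\Delta(x_1)+\varrho V(x_2):\ (1-\varrho)x_1+\varrho x_2=x\}.
\]
Taking $x_2=0$ shows that $Z\le\Delta/(1-\varrho)$. Given $(x,w)$, take a minimizer and set $w_1=0$, $w_2=w/\varrho$. By \eqref{eq:minu}, some $u_1$ gives $\cD\Delta=-|y_1|^2$. Some $u_2$ gives $\cD V\le\varrho|w_2|^2-|y_2|^2$. For $u=(1-\varrho)u_1+\varrho u_2$, Lemma \ref{lem:copies} yields
\[
\cD Z\le|w|^2-(1-\varrho)|y_1|^2-\varrho|y_2|^2\le|w|^2-|y|^2 .
\]
So $F(P_k+Z)\le0$ by \eqref{eq:cert}. Proposition \ref{prop:basic}(ii) gives $P^*-P_k\le\Delta/(1-\varrho)$, that is, $P^*-P_{k+1}\le\varrho(P^*-P_k)$.

Lemma \ref{lem:margin} allows $\varrho=\varrho_n$. For $k=0$, \eqref{eq:DG} allows $V=G$ and $\varrho=t^2$. Finally, $1-\varrho_n\ge\Lambda^{-(2n-1)}$.
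\end{proof}

\section{Iteration complexity of PI in the noise-free case}

In this section $C=0$ and $D=0$. Then $F(P)=Q+A\T P+PA+PMP$, where $M=S-B_1R^{-1}B_1\T$. A single step can still be about as slow as Theorem \ref{thm:A} permits (Remark \ref{rem:step}), so a better count needs an amortized argument. We compare PI with the Riccati differential equation.

Until the proof of Theorem \ref{thm:B}, assume $S>0$. By \eqref{eq:diff}, $\cL_{K_{P^*},P_k}(P^*-P_{k+1})\le-(P^*-P_k)S(P^*-P_k)$. By induction, $P_k<P^*$ for all $k$.

Fix $k\ge1$ and solve $\dot X=F(X)$, $X(0)=P_k$. Both $F(X)$ and $P^*-X$ satisfy homogeneous Lyapunov differential equations, so they stay congruent to their initial values. Hence $X(s)$ exists for all $s\ge0$, increases, and stays strictly below $P^*$. Its limit solves the GARE, and so equals $P^*$ by Proposition \ref{prop:basic}(ii). Put
\[
\beta(s)=\|B\T F(X(s))B\|^{1/2}>0,\qquad\sigma=\int_0^s\beta .
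\]
Let $\tilde X(\sigma)$ be the flow parametrized by $\sigma$, with $\tilde X(\sigma)=P^*$ for $\sigma\ge\int_0^\infty\beta$.

\begin{lemma}\label{lem:avg}
$P_{k+1}\ge\int_0^1\tilde X(\sigma)\,d\sigma$.
\end{lemma}

\begin{proof}
Fix $x$ and let $h(\sigma)=B\T(\tilde X(\sigma)-P_k)x$. Then $h(0)=0$. Along the flow, $|h'|=|B\T F(\tilde X)x|/\beta\le(x\T F(\tilde X)x)^{1/2}$, and afterwards $h'=0$. Hence
\[
\int_0^1x\T F_{P_k}(\tilde X)x\,d\sigma\ge\int_0^1\big(|h'|^2-|h|^2\big)\,d\sigma\ge0 .
\]
By concavity, $F_{P_k}(\int_0^1\tilde X)\ge0$. Apply Proposition \ref{prop:basic}(iii).
\end{proof}

\begin{lemma}\label{lem:coord}
Let $A_*=A+MP^*$. There are coordinates and a number $0<\mu\le\Lambda^{2n-1}$ such that
\[
A_*+A_*\T+S\le0,\qquad\mu I\le P^*\le\mu\Lambda I .
\]
\end{lemma}

\begin{proof}
Let $V$ be the average of the two certificates in Lemma \ref{lem:margin} at $P=P^*$. They use the same control, so $V$ certifies level $(1+\varrho_n)/2$. Also $V\ge\frac12(t^{-2}-1)P^*$. Put $\mu=(1+\varrho_n)/(1-\varrho_n)=\cosh((4n-2)\theta)$ and $Y=(P^*)^{-1}$. Inequality \eqref{eq:cert} and the GARE give
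\[
A_*V^{-1}+V^{-1}A_*\T\le-M-S/\mu,\qquad A_*Y+YA_*\T=M-YQY .
\]
Thus $\Gamma=\mu(Y+V^{-1})$ satisfies $A_*\Gamma+\Gamma A_*\T+S\le0$, and $\mu Y\le\Gamma\le\mu\frac{1+t^2}{1-t^2}Y\le\mu\Lambda Y$. Choose coordinates with $\Gamma=I$.
\end{proof}

In these coordinates define, for $0<X\le P^*$,
\[
O(X)=P^*X^{-1}P^*-P^*,\qquad\Phi(X)=2\Lambda^{1/4}\Tr O(X)^{1/2}.
\]
The next estimate is a nonlinear version of the bound on the $L^1$ norm of an impulse response by the sum of its Hankel singular values \citep{GCP}.

\begin{lemma}\label{lem:pot}
Along the flow, $\frac{d}{ds}\Phi(X)\le-\beta$.
\end{lemma}

\begin{proof}
Write $O=O(X)>0$, $J=-\dot O=P^*X^{-1}F(X)X^{-1}P^*\ge0$ and $Y=(P^*)^{-1}$. Substituting $X^{-1}=Y+YOY$ and using the GARE, we find
\[
J=-A_*\T O-OA_*+OYQYO .
\]
In an orthonormal eigenbasis of $O$, with eigenvalues $o_i$, Lemma \ref{lem:coord} gives $J_{ii}\ge o_iS_{ii}$. Hence
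\[
\|O^{1/4}B\|_F^2\le\Tr(O^{-1/2}J)=\|J^{1/2}O^{-1/4}\|_F^2 .
\]

Let $T=YX=(P^*+O)^{-1}P^*$. Both $O^{1/2}TO^{-1/2}$ and $(P^*)^{1/2}T(P^*)^{-1/2}$ are symmetric and lie between $0$ and $I$. The second fact gives $\|T\|\le\Lambda^{1/2}$. The number $\|O^{1/4}TO^{-1/4}\|^2$ is the spectral radius of $T\T(O^{1/2}TO^{-1/2})$, so it is at most $\Lambda^{1/2}$. Therefore
\[
\beta=\|J^{1/2}TB\|\le\|J^{1/2}O^{-1/4}\|_F\,\|O^{1/4}TO^{-1/4}\|\,\|O^{1/4}B\|_F\le\Lambda^{1/4}\Tr(O^{-1/2}J)=-\frac{d}{ds}\Phi(X).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:B}
$N_0(n,t,\delta)\le4n\Lambda^{n+1}+2\log_2\log_2(2/\delta)+4$.
\end{theorem}

\begin{proof}
First let $S>0$. Write $O_k=O(P_k)$ and $\Phi_k=\Phi(P_k)$. Lemma \ref{lem:pot} gives $\Phi(\tilde X(\sigma))\le(\Phi_k-\sigma)_+$. In particular $\tilde X(\sigma)=P^*$ for $\sigma\ge\Phi_k$, so Lemma \ref{lem:avg} gives
\begin{equation}\label{eq:err}
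P^*-P_{k+1}\le\Phi_kP^* .
\end{equation}
The matrix inverse is decreasing and convex, so $O_{k+1}\le\int_0^1O(\tilde X)\,d\sigma$. By the Cauchy--Schwarz inequality and $O(\tilde X)\le O_k$,
\[
\big(\Tr O_{k+1}^{1/2}\big)^2\le\Tr O_k^{1/2}\,\Tr\big(O_k^{-1/2}O_{k+1}\big)\le\Tr O_k^{1/2}\int_0^1\Tr O(\tilde X)^{1/2}\,d\sigma .
\]
Thus $\Phi_{k+1}^2\le\Phi_k\int_0^1(\Phi_k-\sigma)_+\,d\sigma$. If $\Phi_k\ge1$, this gives $\Phi_{k+1}\le\Phi_k-\frac14$. If $\Phi_k\le1$, it gives $\Phi_{k+1}/2\le(\Phi_k/2)^{3/2}$.

By Theorem \ref{thm:A} and Lemma \ref{lem:coord}, $O_1\le\frac{t^2}{1-t^2}P^*\le\frac14\Lambda^{2n+1}I$, so $\Phi_1\le n\Lambda^{n+1}$. Hence $\Phi_k\le1$ for some $k\le2+4n\Lambda^{n+1}$. After $\lceil2\log_2\log_2(2/\delta)\rceil$ more steps we have $\Phi\le\delta$, and \eqref{eq:err} gives the bound.

For general $S$, replace $S$ by $S+\epsilon I$. Assumption \ref{ass} persists for small $\epsilon$, and $P^*$ can only increase, by Proposition \ref{prop:basic}(ii). The derivative of $F_{P_k}$ at $P_{k+1}$ is a stable operator. By the implicit function theorem, each iterate is therefore continuous at $\epsilon=0$. Let $\epsilon\to0$.
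\end{proof}

\section{Worst-case examples}

Below, $c$ and $\bar c$ denote positive constants that may change from line to line. They depend on $t$, and on $\alpha$ or $\delta$ where these appear, but never on $m$ or $k$. When the index $k$ is omitted, a prime marks step $k+1$.

\subsection{A chain of unstable modes}

Both examples contain the $m$ scalar states
\[
dX_i=a_i(X_i+u+\tau\beta_iv)\,ds,\qquad a_i=a^{m+1-i},\quad\beta_i=(-1)^it,
\]
with $0<\tau<1$, $R=1$ and state weight $a^{-3m}I$. The plant may also contain a \emph{load}
\[
d\xi=(A_0\xi+bv)\,ds+C_0\xi\,dW
\]
with weight $Q_0>0$. The load has no control input. We require that it satisfies \eqref{eq:G} with some $G_0>0$, and we write $F_0$ for its Riccati operator.

As the time scales separate, PI reduces to an explicit recursion. Given $\eta\in(0,t]^m$, put $u_0=x_0=0$, $g_0=1$ and
\begin{equation}\label{eq:chain}
\lambda_i=\frac{2(u_{i-1}+tg_{i-1}-\eta_ix_{i-1})}{1-t^2+\eta_i^2},\qquad u_i=\lambda_i-u_{i-1},\qquad g_i=g_{i-1}+t\lambda_i,\qquad x_i=x_{i-1}+\eta_i\lambda_i .
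\end{equation}
By induction, $0\le x_i\le g_i-1$ and $u_i\ge u_{i-1}+2t$. The formula for $\lambda_i$ is equivalent to
\begin{equation}\label{eq:row}
u_i-u_{i-1}=t(g_i+g_{i-1})-\eta_i(x_i+x_{i-1}).
\end{equation}
Let $\nu_i=\sqrt{1+x_i^2}$. Multiplying \eqref{eq:row} by $\lambda_i$ and summing gives $g_i^2=u_i^2+\nu_i^2$. The recursion is
\begin{equation}\label{eq:eta}
\eta^{(1)}=(t,\dots,t),\qquad\eta_i'=\eta_i\,\frac{x_{i-1}+x_i}{\nu_{i-1}+\nu_i}.
\end{equation}
Note that its first $j$ coordinates do not depend on the others.

\begin{lemma}\label{lem:limit}
There is a sequence $\tau\to1$, $a\to\infty$ along which Assumption \ref{ass} holds and, for every $k\ge1$ and $i\le m$,
\[
a_i(P_k)_{ii}\to\frac2{1-t^2+(\eta_i^{(k)})^2},\qquad a_iP^*_{ii}\to\frac2{1-t^2}.
\]
The load blocks of $P_k$ and $P^*$ converge to matrices $\Pi_k\le\Pi^*\le G_0$. They satisfy $F_0(\Pi^*)=0$ and, for some vectors $f_k$,
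\begin{equation}\label{eq:load}
F_0(\Pi_k)=f_kf_k\T,\qquad f_1=\Pi_1b,\qquad\nu_mf'=x_mf+g_m(\Pi'-\Pi)b .
\end{equation}
\end{lemma}

\begin{proof}
Let $E=\diag(a_1^{-1},\dots,a_m^{-1},I)$. Let $Z$ be the symmetric matrix with chain block
\[
Z_{ij}=\frac{a_ia_j}{a_i+a_j}\big(1-\tau^2(-1)^{i+j}\big)-\frac{1-\tau^2}4\,a_i\,\mathbf 1_{i=j},
\]
upper right block $-\tau t^{-2}\beta b\T$ and load block $G_0^{-1}$. Fix $\tau$ and let $a\to\infty$. Then $E^{1/2}ZE^{1/2}\to\diag(\frac{1-\tau^2}4I,G_0^{-1})$. Also $EZ$ is bounded, and its upper right block tends to zero.

Take $G=Z^{-1}$ and $K=-B_1\T G$. Multiply the left side of \eqref{eq:G} by $EZ$ on the left and $ZE$ on the right. The result tends to $\diag(-\frac{1-\tau^2}2I,\,G_0^{-1}H_0G_0^{-1})$, where $H_0<0$ is the left side of \eqref{eq:G} for the load. So, for large $a$, Assumption \ref{ass} holds and the load block of $G$ is at most $2G_0$. Choose such an $a$ for each $\tau$, with $a\to\infty$ as $\tau\to1$.

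Put $Y_k=P_k^{-1}$ and $h=EY_k(P_k-P_{k-1})B$. Then $Y=Y_k$ satisfies
\begin{equation}\label{eq:Y}
E\big[AY+YA\T+Y(Q+C\T P_kC)Y\big]E=E(B_1B_1\T-BB\T)E+hh\T .
\end{equation}
We have $Z\le Y\le Y_1$. The matrix $Y_1$ is block diagonal, its load block is fixed, and \eqref{eq:Y} gives $(Y_1)_{ii}\le a_i/2$. Hence the upper right block of $EY$ tends to zero, and so does the contribution of the weight $a^{-3m}$ to \eqref{eq:Y}. The diagonal of \eqref{eq:Y} now shows that $h$ is bounded.

Pass to a subsequence along which, for every $k$, the vector $h$ tends to $(h_1,\dots,h_m,h_0)$ and the load block of $Y$ tends to a matrix $\Pi^{-1}$. Here $h_0$ is the load component. Reading \eqref{eq:Y} entry by entry shows that $EY$ tends to a block lower triangular matrix $T$ with
\[
T_{ij}=1-\beta_i\beta_j+h_ih_j\ \ (j<i),\qquad T_{ii}=\tfrac12(1-t^2+h_i^2),\qquad T_{0j}=h_jh_0-\beta_jb,\qquad T_{00}=\Pi^{-1}.
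\]
Since $T$ is invertible, $P_kE^{-1}\to T^{-1}$. Thus $a_i(P_k)_{ii}\to1/T_{ii}$, the load block of $P_k$ tends to $\Pi$, and $P_kB$ tends to a vector $l$. The load block of \eqref{eq:Y} gives $F_0(\Pi)=ff\T$ with $f=\Pi h_0$. The same argument with $h=0$ treats $P^*$.

The definitions of $l$ and $h'$ give
\begin{equation}\label{eq:two}
Tl=(\beta,b),\qquad T'l=(\beta,b)-h' .
\end{equation}
For $k=1$ we have $h=(\beta,b)$. Assume inductively that $h_i=(-1)^i\eta_i$. For $l_i=(-1)^i\lambda_i$, row $i$ of the first system is \eqref{eq:row}, so these $l_i$ solve it.

Write $h_i'=(-1)^i\tilde\eta_i$ and $\tilde\nu_i=1+\sum_{j\le i}\tilde\eta_j\lambda_j$. Row $i$ of the second system is \eqref{eq:row} with $(\tilde\eta,\tilde\nu)$ in place of $(\eta,x)$. Hence
\[
\tilde\eta_i(\tilde\nu_i+\tilde\nu_{i-1})=\eta_i(x_i+x_{i-1}).
\]
Multiplying by $\lambda_i$ and summing gives $\tilde\nu_i^2=\nu_i^2$. Since $Y_{k+1}\le Y_k$, we have $|\tilde\eta_i|\le\eta_i$, and so $|\tilde\nu_i-\tilde\nu_{i-1}|\le x_i<\nu_i$. Thus $\tilde\nu_i$ never changes sign, and $\tilde\eta=\eta'$. Finally, the load rows of \eqref{eq:two} read $l_0=g_m\Pi b-x_mf$ and $l_0=g_m\Pi'b-\nu_mf'$. This proves \eqref{eq:load}.
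\end{proof}

Applied without a load, the lemma shows that
\begin{equation}\label{eq:crit}
k\ge N_0(m,t,\delta)\quad\Longrightarrow\quad\eta_m^2\le\delta\,(1-t^2+\eta_m^2)\ \text{ at step }k.
\end{equation}

Write $\eta_i/\eta_i'=1+r_i$, where
\[
r_i=\frac{(\nu_{i-1}-x_{i-1})+(\nu_i-x_i)}{x_{i-1}+x_i}.
\]
The numerator decreases with $i$ and the denominator increases. Hence $0<\eta_1\le\dots\le\eta_m\le t$ at every step, and therefore $x_{j}\le\eta_ig_{j}/t$ for $j\le i$.

\begin{lemma}\label{lem:slow}
\begin{enumerate}[(i)]
\item At every step, $c\Lambda^i\exp(-\bar c\sum_{j\le i}\eta_j)\le u_i\le g_i\le\Lambda^i$.
\item For each $\alpha\in(0,t/5)$ there is $c>0$ such that $\eta_m^{(k)}\ge t-5\alpha$ for all $m$ and $1\le k\le c\Lambda^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Dropping the terms with $\eta_i$ from $\lambda_i$ gives $u_i+g_i\le\Lambda(u_{i-1}+g_{i-1})$. Using $x_{i-1}\le\eta_ig_{i-1}/t$ and $g_{i-1}\ge u_{i-1}$ instead gives
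\[
u_i\ge\Big(\frac{2(1+t-\eta_i^2/t)}{1-t^2+\eta_i^2}-1\Big)u_{i-1}.
\]
The factor is smooth and positive for $\eta_i\in[0,t]$, and it equals $\Lambda$ at $0$. So it is at least $\Lambda e^{-\bar c\eta_i}$. Also $u_1\ge2t$.

(ii) By decreasing $c$, we may assume $m\ge1/(t\alpha)$. Since $x_m\ge\eta_m\lambda_m\ge\eta_mu_m$,
\begin{equation}\label{eq:speed}
\eta_m-\eta_m'=\eta_m'r_m\le2/u_m\le1/(tm)\le\alpha .
\end{equation}
Once $\eta_m\le t-\alpha$, \eqref{eq:chain} gives $\lambda_i\ge2\alpha g_{i-1}$. Then $x_i\ge\vartheta x_{i-1}$ with $\vartheta=1+2\alpha t$, and so $r_i\ge\vartheta^{m-i}r_m$.

At the first such step, $\eta_m\ge t-2\alpha$. From then until $\eta_m\le t-3\alpha$, the values of $r_m$ sum to at least $\alpha$. Those of $r_i$ therefore sum to at least $\alpha\vartheta^{m-i}$, which forces $\eta_i\le\vartheta^{i-m}/\alpha$. By (i), $u_m\ge c\Lambda^m$ whenever $\eta_m\le t-3\alpha$. At the first step with $\eta_m\le t-3\alpha$ we still have $\eta_m\ge t-4\alpha$. By \eqref{eq:speed}, losing a further $\alpha$ takes at least $c\Lambda^m$ steps.
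\end{proof}

\subsection{The noise-free case}

\textbf{Example 1.} Take the chain with $m=n$ and no load.

\begin{theorem}\label{thm:C}
For $t\in(0,1)$ and $0<\delta<t^2$ there is $c>0$ such that $N_0(n,t,\delta)\ge c\Lambda^n$ for all $n$. Consequently,
\[
\lim_{n\to\infty}N_0(n,t,\delta)^{1/n}=\frac{1+t}{1-t}.
\]
\end{theorem}

\begin{proof}
The function $\eta^2/(1-t^2+\eta^2)$ is increasing and equals $t^2$ at $\eta=t$. Choose $\alpha$ so that it exceeds $\delta$ at $t-5\alpha$. Apply Lemma \ref{lem:slow}(ii) and \eqref{eq:crit}. The limit follows with Theorem \ref{thm:B}.
\end{proof}

The condition on $\delta$ is necessary, since one step suffices for $\delta\ge t^2$ by Theorem \ref{thm:A}.

\begin{remark}\label{rem:step}
For large $m$, consider the first step with $\eta_{m-1}\le t-3\alpha$. The proof of Lemma \ref{lem:slow}(ii), applied to the first $m-1$ coordinates, gives $x_{m-1}\ge c\Lambda^m$. Hence $r_m\le\bar c\Lambda^{-2m}$. In the limit, the $m$-th diagonal entry of the error is then multiplied by at least $(1+r_m)^{-2}$. So the order $\Lambda^{-2n}$ of $1-\varrho_n$ in Theorem \ref{thm:A} is optimal for a one-step estimate.
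\end{remark}

\subsection{The case of multiplicative noise}

\textbf{Example 2.} Take the chain with $m=n-5$ and the load
\begin{gather*}
d\xi_1=\xi_2\,ds,\qquad d\xi_2=\xi_3\,ds,\qquad d\xi_3=(v-27\xi_1-27\xi_2-9\xi_3)\,ds,\\
d\xi_4=(\xi_5-\sigma\xi_4)\,ds+\sqrt\sigma\,(\xi_1+\xi_3)\,dW,\qquad d\xi_5=-(\xi_4+\sigma\xi_5)\,ds,
\end{gather*}
with weight $\kappa(|\xi|^2+\xi_1\xi_4)$ and small $\sigma>0$.

The load consists of a filter and a lightly damped oscillator. The oscillator's value converges slowly as long as the filter has a large residual at frequency $1$. Through the noise, each gain in that value renews the filter's residual. We now make this precise.

Let $G_0=\kappa\diag(G_1,2\sigma^{-1}I_2)$, where $G_1>0$ is chosen so that $A_0\T G_0+G_0A_0+C_0\T G_0C_0=-4\kappa I$. This is a Lyapunov equation for $G_1$ that involves neither $\sigma$ nor $\kappa$. Since $Q_0\le\frac32\kappa I$ and $G_0bb\T G_0=O(\kappa^2)$, the load satisfies \eqref{eq:G} for all $\sigma$ if $\kappa=\kappa(t)$ is small.

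Apply Lemma \ref{lem:limit}, and abbreviate $x=x_m$, $\nu=\nu_m$, $g=g_m$. With $e(s)=(1,s,s^2,0,0)\T$, define the polynomials
\[
\phi_k(s)=f_k\T e(s),\qquad\psi_k(s)=(s+3)^3-b\T\Pi_ke(s).
\]
Since $\Pi_k\le G_0$, we can fix $\kappa<1$ so small that the coefficients of every $\psi_k$ are within $1$ of those of $(s+3)^3$. Put $\chi=1000-3\kappa$ and $p^*=\kappa/2+\kappa^2/(16\chi)$.

\begin{lemma}\label{lem:poly}
Along a sequence $\sigma\to0$, the polynomials $\phi_k$, $\psi_k$ converge, $\sigma(\Pi_k)_{44}\to p_k$ and $\sigma\Pi^*_{44}\to p^*$. The limits are bounded uniformly in $m$ and $k$, and for real $\omega$ they satisfy
\begin{gather}
|\psi(\ii\omega)|^2-|\phi(\ii\omega)|^2=(9+\omega^2)^3-\kappa(1+\omega^2+\omega^4)-p\,(1-\omega^2)^2,\label{eq:R1}\\
\nu\phi'+g\psi'=x\phi+g\psi,\label{eq:R2}\\
p'-p=\frac{\chi\,(p^*-p)}{\chi+|x\psi(\ii)+g\phi(\ii)|^2}.\label{eq:R3}
\end{gather}
The polynomial $\nu\psi'+g\phi'$ has no zero in the open right half-plane. Moreover,
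\[
p_1=\kappa/2,\qquad\phi_1=\frac{\kappa}{432}(41s^2+45s+12),\qquad\psi_1=(s+3)^3-\phi_1 .
\]
\end{lemma}

\begin{proof}
For complex $(\xi,v)$, the equation $F_0(\Pi)=ff\T$ reads
\begin{equation}\label{eq:form}
2\operatorname{Re}\xi^*\Pi(A_0\xi+bv)+\xi^*(C_0\T\Pi C_0+Q_0)\xi-|v|^2=|f\T\xi|^2-|v-b\T\Pi\xi|^2 .
\end{equation}
Taking $\xi=e(\ii\omega)$ and $v=(\ii\omega+3)^3$ gives \eqref{eq:R1}, with $\sigma\Pi_{44}\le2\kappa$ in place of $p$. So all these quantities are bounded, and we pass to a subsequence along which they converge for all $k$. Equation \eqref{eq:R2} follows from \eqref{eq:load}.

Next put
\[
\zeta_1=\big(e(\ii),(\ii+3)^3\big),\qquad\zeta_2=\big((0,0,0,1,\ii)\T,0\big)+\frac{\kappa}{2\chi}\zeta_1 .
\]
The diffusion vanishes on their span. The entries of $\Pi$ that couple the filter to the oscillator are $O(\sigma^{-1/2})$. So the left side of \eqref{eq:form} at $z_1\zeta_1+z_2\zeta_2$ is
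\[
-\chi|z_1|^2+\big(4p^*-2\sigma(\Pi_{44}+\Pi_{55})\big)|z_2|^2+O(\sqrt\sigma)\,|z|^2 .
\]
The map $(\xi,v)\mapsto(f\T\xi,\,v-b\T\Pi\xi)$ sends $\zeta_1$ to $(\phi(\ii),\psi(\ii))$. For the form on the right of \eqref{eq:form}, this vector has value $-\chi$. The vector $(\overline{\psi(\ii)},\overline{\phi(\ii)})$ is orthogonal to it and has value $\chi$. Hence the image of $\zeta_2$ is
\[
q\,\big(\overline{\psi(\ii)},\overline{\phi(\ii)}\big)+o(1),\qquad\text{where}\quad\chi|q|^2=4p^*-2\sigma(\Pi_{44}+\Pi_{55})+o(1).
\]
In particular $f$ and $\Pi b$ are bounded. The $(4,5)$ entry of $F_0(\Pi)=ff\T$ then shows that $\Pi_{44}-\Pi_{55}$ is bounded. So $\chi|q|^2=4(p^*-p)$ in the limit.

For $\Pi^*$ we have $f=0$, hence $q=0$, and so $\sigma\Pi^*_{44}\to p^*$. Evaluating \eqref{eq:load} on $\zeta_2$ gives, at $s=\ii$,
\[
|q'|\,|\nu\psi'+g\phi'|=|q|\,|x\psi+g\phi| .
\]
By \eqref{eq:R1} and \eqref{eq:R2}, $|\nu\psi'+g\phi'|^2=|x\psi+g\phi|^2+\chi$ at $s=\ii$. This proves \eqref{eq:R3}.

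For $k=1$, the relation $f_1=\Pi_1b$ gives $\phi_1+\psi_1=(s+3)^3$ and $|q|=\kappa/(2\chi)$. Hence $p_1=\kappa/2$. Then \eqref{eq:R1} is a linear system for $\phi_1$, with the stated solution.

It remains to locate the zeros. For fixed $\sigma$, let $\hat A_k=A_0+bb\T\Pi'-(g/\nu)bf'^{\top}$ and $\Delta=\Pi'-\Pi\ge0$. For $k=0$, take $g=\nu=1$, so that $\hat A_0=A_0$ is Hurwitz. For $k\ge1$, \eqref{eq:load} and $g^2-\nu^2=u_m^2$ give
\[
\hat A_k\T\Delta+\Delta\hat A_k+C_0\T\Delta C_0=-\nu^{-2}\big(ff\T+u_m^2\,\Delta bb\T\Delta\big).
\]
An eigenvector of $\hat A_k$ with eigenvalue in the closed right half-plane would be annihilated by $f\T$ and $b\T\Delta$, and hence by $f'^{\top}$. It would then be such an eigenvector of $\hat A_{k-1}$. So every $\hat A_k$ is Hurwitz. The filter coordinates span an invariant subspace, on which the characteristic polynomial is $\psi'+(g/\nu)\phi'$. Let $\sigma\to0$.
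\end{proof}

The next two lemmas show that the load hardly moves until the chain has converged.

\begin{lemma}\label{lem:k0}
For large $m$ there is $k_0$ such that $x\le\Lambda^{-2m}$ and $c\Lambda^m\le g\le\Lambda^m$ for all $k\ge k_0$, and $\sum_{k=1}^{k_0}1/(\nu g)\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:B} and \eqref{eq:crit}, applied to the first $j$ coordinates, $\eta_j\le\Lambda^{-j}$ for $k\ge\bar cj\Lambda^j$. Lemma \ref{lem:slow}(i) then gives $u_m\ge u_j\ge c\Lambda^j$. Therefore
\[
u_m\ge c\min\{k/\log(k+1),\Lambda^m\},\qquad u_m\ge2tm,\qquad\nu g\ge\max\{\eta_mu_m^2,\,u_m\}.
\]
For $k\le c\Lambda^m$ we have $\eta_m\ge t/2$. These steps contribute at most $\bar c\sum_k\min\{m^{-2},k^{-2}\log^2(k+1)\}$, which tends to zero. At all later steps, $u_m\ge c\Lambda^m/m$. At most $\bar cm\Lambda^m$ of them have $\eta_m>\Lambda^{-2m/3}$, and each of these contributes at most $\bar cm^2\Lambda^{-4m/3}$.

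Once $\eta_m\le\Lambda^{-2m/3}$, we have $x\le\Lambda^{m/3}/t$, and so $r_m\ge1/(2\nu^2)\ge c\Lambda^{-2m/3}$. Let $k_0$ come $\lceil\Lambda^{3m/4}\rceil$ steps after the first such step. These steps contribute at most $\bar cm\Lambda^{-m/4}$. For $k\ge k_0$ we have $\eta_m\le\exp(-c\Lambda^{m/12})$, which gives the bounds on $x$ and $g$.
\end{proof}

\begin{lemma}\label{lem:frozen}
$(\phi_{k_0},\psi_{k_0},p_{k_0})\to(\phi_1,\psi_1,p_1)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
For $r\in[0,1]$, the coefficients $d_0,\dots,d_3$ of $\phi_1+r\psi_1=(1-r)\phi_1+r(s+3)^3$ satisfy $d_0,d_1,d_2>0$ and $d_1d_2>d_0d_3$. These inequalities persist on a compact neighborhood $\mathcal N$ of $(\phi_1,\psi_1)$, within the pairs with $\deg\phi\le2$ and $\psi$ monic cubic. On $\mathcal N$, every $\phi+r\psi$ is therefore Hurwitz, and \eqref{eq:R3} gives $0\le p'-p\le\bar c/g^2$.

Put $r=\nu/g$ and $\epsilon=(\nu-x)/g\le1/(\nu g)$. By \eqref{eq:R2}, $\psi'=\psi-r(\phi'-\phi)-\epsilon\phi$. By \eqref{eq:R1},
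\[
|\phi'|^2-|\psi'|^2-|\phi|^2+|\psi|^2=(p'-p)(1-\omega^2)^2\qquad\text{at }s=\ii\omega .
\]
These are three real equations for the three coefficients of $\phi'$. When $\epsilon=p'-p=0$, they are solved by $\phi'=\phi$, and the derivative there is $\varphi\mapsto2\operatorname{Re}(\overline{(\phi+r\psi)}\,\varphi)$. A polynomial in its kernel is divisible by the Hurwitz polynomial $\phi+r\psi$. By its degree it is a constant multiple of it, and hence zero.

By compactness, the implicit function theorem applies uniformly on $\mathcal N\times[0,1]$. For large $m$ it gives a solution $(\phi',\psi')$ within $\bar c/(\nu g)$ of $(\phi,\psi)$.

If this solution lies in $\mathcal N$, it is the true iterate. Indeed, \eqref{eq:R1} and \eqref{eq:R2} determine the modulus of $\nu\psi'+g\phi'$ on the imaginary axis. The condition on its zeros then determines this polynomial, and since $g\ne\nu$, \eqref{eq:R2} determines $(\phi',\psi')$. Induction and Lemma \ref{lem:k0} complete the proof.
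\end{proof}

\begin{theorem}\label{thm:D}
For every $t\in(0,1)$ there are $\delta_0,c>0$ such that $N(n,t,\delta)\ge c\Lambda^{4n/3}$ for all $n$ and all $\delta\le\delta_0$. The bound is attained by plants with scalar $u$ and $v$, $D=0$ and $\operatorname{rank}C=1$. In particular, for fixed $\delta\le\delta_0$, the ratio $N(n,t,\delta)/N_0(n,t,\delta)$ grows exponentially in $n$.
\end{theorem}

\begin{proof}
It suffices to treat large $m$. Put $\delta_0=(p^*-p_1)/(4p^*)$. Let $k_1$ be the first step with $p^*-p_k<(p^*-p_1)/2$. The inequality $P_k\ge(1-\delta)P^*$ passes to the limits in Lemmas \ref{lem:limit} and \ref{lem:poly}, so $N(m+5,t,\delta)\ge k_1$. Also $k_1>k_0$ by Lemma \ref{lem:frozen}.

Put $d=\Lambda^{2m/3}$. Let $y$ and $z$ be the coefficients of $1$ and $s^2$ in $\Lambda^m\phi$, and let
\[
\rho=\Lambda^m|\phi(\ii)|\ge|z-y|,\qquad J=z^2-y^2,\qquad\pi=\Lambda^{2m}(p'-p).
\]
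At step $k_0$ we have $J>0$ and $\rho\ge c\Lambda^m$. We shall show that $\rho\ge cd$ on $[k_0,k_1]$.

Let $k_0\le k<k_1$. By \eqref{eq:R2}, $\psi-\psi'=\phi'/g+O(\Lambda^{-3m})$. The coefficients of $\nu\psi'+g\phi'$ are nonnegative, so those of $\Lambda^m\phi'$ are at least $-\bar c$. Subtract \eqref{eq:R1} at steps $k$ and $k+1$. The coefficients of $\omega^0$ and $\omega^4$ give
\begin{equation}\label{eq:yz}
y'^2=y^2+\pi-\mu\alpha_0y'+O(\Lambda^{-m}),\qquad z'^2\ge z^2+\pi-\mu\alpha_2z'-\bar c .
\end{equation}
Here $\mu=\Lambda^m/g\in[1,\bar c]$, and $\alpha_0\in[52,56]$, $\alpha_2\in[16,20]$ are the coefficients of $1$ and $s^2$ in $\psi+\psi'$. In the second inequality we used the lower bound on the coefficient of $s$ in $\Lambda^m\phi'$. It follows that
\begin{equation}\label{eq:J}
J'\ge J+y'-\bar c\qquad\text{whenever }y'\ge0\text{ and }z'\le2y' .
\end{equation}
Consequently $J\ge-\bar c$ on $[k_0,k_1]$. Indeed, if $J'$ is below a large negative constant, then $y'$ is large and exceeds $z'$, so $J'\ge J$.

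Evaluating the same difference at $\omega=1$ gives $|\rho'^2-\rho^2|\le\bar c(\rho'+1)$. Together with \eqref{eq:R3}, this gives
\begin{equation}\label{eq:rho}
|\rho'-\rho|\le\bar c,\qquad\frac{c\,d^3}{1+\rho^2}\le\pi\le\frac{\bar c\,d^3}{1+\rho^2}.
\end{equation}

Let $\epsilon>0$ be a small constant, and put $L=\lfloor\epsilon d\rfloor$. Suppose that $\rho_k\le L$ for some $k\in[k_0,k_1]$. By \eqref{eq:rho}, $k-3L\ge k_0$. On $[k-3L,k]$ we have $\rho\le\bar cL$, and on $[k-3L,k)$ we have $\pi\ge cL/\epsilon^3$. We use three consecutive windows of length $L$.

First, for small $\epsilon$, \eqref{eq:yz} gives $y'^2\ge\min\{(L/\epsilon)^2,\ y^2+L/\epsilon^2\}$. Hence $y\ge L/\epsilon$ on $[k-2L,k]$. Decreasing $\epsilon$ if necessary, we also have $|z-y|\le\rho\le y$ there. We now fix $\epsilon$.

Second, \eqref{eq:J} gives $J'\ge J+y'/2$ on $[k-2L,k)$. Hence $J\ge cd^2$ on $[k-L,k]$.

Third, on the last window $J\le3y\rho$, so $\pi/y^2\le\bar cd^3/J^2\le\bar c/d$. By \eqref{eq:yz}, $y'^2\le(1+\bar c/d)y^2$. Thus $y\ge cy_k$ throughout this window. Summing $J'\ge J+y'/2$ gives $J_k\ge c\,d\,y_k$, and so $\rho_k\ge J_k/(3y_k)\ge cd$.

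Hence $\rho\ge cd$ on all of $[k_0,k_1]$. By \eqref{eq:rho}, $p'-p\le\bar c/d^2$ for $k_0\le k<k_1$. By Lemma \ref{lem:frozen}, $p$ gains at least $(p^*-p_1)/4$ over these steps. Therefore $k_1\ge cd^2=c\Lambda^{4m/3}$. The last assertion follows from Theorem \ref{thm:B}.
\end{proof}

\end{document}
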